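# Collision Avoidance Based on Lexicographic Task Assignment without Positive Robustness Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lexicographic bottleneck assignment is known to yield local collision avoidance constraints when its robustness margin $\mu$ exceeds the safety distance $s$. This margin can vanish even when the agents are far apart. We derive local constraints under the weaker condition $s<(\Delta+\mu)/2$, where $\Delta\ge\mu$ is the separation among the initial positions and among the destinations. They hold for any metric and include the known constraints as a special case. Along shortest paths, $n$ tasks with bottleneck distance $B$ are completed in time arbitrarily close to $B+(n-1)\max\{s-\mu,0\}$. We prove that neither the condition nor this time can be improved. For the Euclidean distance we determine the exact safety distance that can be guaranteed in time $B$. Finally, if agents may exchange tasks, we show that the necessary condition $s<\Delta$ is sufficient for completion in time $B+O(\sqrt{B\Delta})$, with a constant that depends only on the dimension and on $s/\Delta$.

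## I. Introduction

When interchangeable agents are sent to a set of destinations, the allocation determines both the duration of the mission and the difficulty of keeping the agents apart. The Bottleneck Assignment Problem (BAP) minimises the largest assigned distance, $B$, which bounds the completion time from below at unit speed. The Lexicographic Bottleneck Assignment Problem (LexBAP) also minimises the remaining distances in decreasing order [3], [4].

In [1], Wood et al. derive time-varying safe sets from such an assignment. Their main theorem guarantees collision avoidance for any metric if the safety distance $s$ is smaller than the robustness margin $\mu$. The same condition is used in [2]. Since $\mu$ is a minimum over all tasks, one near tie anywhere in the team voids the guarantee.

Several other results link assignments to collision avoidance. Point masses on straight lines do not collide under the LexBAP [5]. For finite agents, a clearance bound is given in [6], but it tends to zero with the margin. Minimising the sum of squared distances gives clearance $\Delta/\sqrt2$, where $\Delta$ is the separation of the initial positions and of the destinations [7], but does not minimise the bottleneck.

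The idea of obtaining priorities and starting delays from the LexBAP is due to Turpin et al. [8], who order agents whose end points lie on the paths of others. Related exchange arguments are applied to the total path length in [9], [10]. On graphs, $n$ agents need at most $n-1$ steps more than the largest distance between *any* start and *any* goal [11]. For discs in the plane whose centres are two diameters apart, a constant multiple of $B$ is achieved in [12].

The main contribution of this paper is to remove the margin condition from the theorem of [1] and to determine what this costs. Table I summarises the results, with $(x)_+:=\max\{x,0\}$.

**Table I.** Guarantees at unit speed. The last two rows are stated for equally many agents and tasks, and $\phi$ is defined in (8).

| | Distance | Condition | Completion time |
|---|---|---|---|
| [1] | any geodesic metric | $s<\mu$ | $B$ |
| Theorems 1, 2 (tight) | any geodesic metric | $s<(\Delta+\mu)/2$ | arbitrarily close to $B+(n-1)(s-\mu)_+$ |
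| Theorem 3 (tight) | Euclidean | $s<\phi(B)$ | $B$ |
| Theorem 4 (with task exchanges) | Euclidean | $s<(1-\varepsilon)\Delta$ | $B+C\sqrt{B\Delta}$ |

Section II states the problem, and Section III extracts a priority order from the assignment. Section IV derives the constraints and proves their tightness. Section V treats the Euclidean distance. A case study and conclusions follow in Sections VI and VII.

## II. Problem Formulation

We consider $m\ge2$ agents with initial positions $p_1,\dots,p_m$, and $n$ destinations $g_1,\dots,g_n$, where $1\le n\le m$.

**Assumption 1.** All positions lie in a space with metric $\mathrm d$. The weight of agent $i$ for task $j$ is $w_{i,j}:=\mathrm d(p_i,g_j)$.

The metric is *geodesic* if any two points are joined by a path whose length is their distance. This holds for every norm. We need this property only for statements on non-emptiness and completion time.

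**Definition 1 (Safe sets).** Let $s\ge0$ be an upper bound on all inter-agent safety distances. Sets $\mathcal L_i(t)$ are *safe* if $\mathrm d(q_i,q_k)>s$ for every time $t$, every assigned agent $k$, every agent $i\ne k$, and all $q_i\in\mathcal L_i(t)$, $q_k\in\mathcal L_k(t)$.

**Definition 2 (Separation).** The separation $\Delta$ is the smallest distance between two destinations, or between the initial positions of an assigned agent and another agent.

The condition $s<\Delta$ is necessary for collision avoidance at the initial and final times. We assume it throughout.

**Problem 1.** For a bottleneck minimising assignment, find safe sets that contain a motion, with speeds at most one, from the initial positions to the assigned destinations. The completion time $T$ should be small.

## III. Task Assignment

### A. Robustness Margins

**Assumption 2.** The assignment solves the LexBAP. That is, its vector of assigned weights, sorted in non-increasing order, is lexicographically minimal. We choose labels such that agent $k\le n$ has task $k$, and the weights $w_k:=w_{k,k}$ satisfy $B=w_1\ge\dots\ge w_n$.

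**Definition 3 (Robustness margin, after [1]).** Let $w_k+\mu_k$ be the optimal bottleneck for assigning the tasks $k,\dots,n$ to the agents $k,\dots,m$ without using the pair $(k,k)$. It is infinite if no such assignment exists. We set
$$\mu:=\min_{k\le n}\mu_k,\qquad W_k:=\min_{l\le k}\,(w_l+\mu_l).$$

Lexicographic optimality gives $\mu_k\ge0$. The values $W_k$ are finite and non-increasing, and $W_k\ge w_k+\mu$. If the margins of the sequential assignment in [1] are all positive, then that assignment satisfies Assumption 2 and its margins are those above [1, Corollary 1]. We also allow margins equal to zero.

### B. Priority Order

The analysis in [1] shows that, for each pair of agents, one of the two exchanged weights is large. The next result shows that the large weights can be oriented consistently across the whole team.

**Proposition 1** (Proof in Appendix A)**.** *Under Assumptions 1 and 2, there is a total order $\prec$ on the agents, with the unassigned agents last, such that for every assigned agent $k$ and every $i\succ k$,*
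$$w_{i,k}\ge W_k,\qquad\text{and}\qquad w_{i,k}\ge W_i\ \text{ if } i \text{ is assigned}.\tag{1}$$

For such a pair, $\mathrm d(p_i,p_k)\ge w_{i,k}-w_k\ge\mu$. If $i$ is assigned, then also $\mathrm d(g_i,g_k)\ge w_{i,k}-w_i\ge\mu$. Hence $\mu\le\Delta$. For an unassigned agent $i$ we have
$$w_{i,k}\ge\max\{w_k+\mu,\ \Delta-w_k\}\ge\tfrac12(\Delta+\mu).\tag{2}$$

## IV. Collision Avoidance

### A. Local Constraints for Guaranteed Collision Avoidance

**Assumption 3.** The tolerance $r>0$ satisfies $\sigma:=s+2r\le\frac12(\Delta+\mu)$.

Such a tolerance exists exactly when $s<(\Delta+\mu)/2$. In particular, $\Delta>2s$ suffices whatever the margins are.

Every agent receives a nominal length $\ell_i$. For an assigned agent we choose any $\ell_i\in[w_i,\,W_i-\mu]$. For an unassigned agent we choose any $\ell_i\in[0,\,\min_k w_{i,k}-\sigma]$, which is possible by (2). Every agent also has its own clock.

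**Assumption 4.** For every assigned agent $k$, every $i\succ k$ and all $t$, the real-valued clocks satisfy
$$\theta_k(t)-\theta_i(t)\ge\sigma-(w_{i,k}-\ell_k).\tag{3}$$

We define the progress $x_i(t):=\min\{(\theta_i(t))_+,\ell_i\}$ and the remainder $y_i(t):=\ell_i-x_i(t)$. The position constraints are
$$\mathcal L_i(t):=\{q\mid \mathrm d(p_i,q)<x_i(t)+r,\ \ \mathrm d(q,g_i)<y_i(t)+r\},\tag{4}$$
where the second bound is omitted for unassigned agents. These sets are convex if the distance is induced by a norm.

**Theorem 1.** *Under Assumptions 1–4, the sets (4) are safe.*

*Proof.* Fix a time, an assigned agent $k$ and an agent $i\succ k$. Let $q_i\in\mathcal L_i$, $q_k\in\mathcal L_k$ and $\delta:=\mathrm d(q_i,q_k)$. We must show that $\delta+2r>\sigma$. The triangle inequality along $p_i,q_i,q_k,g_k$ gives
$$\delta+2r>w_{i,k}-x_i-y_k.\tag{5}$$

*Case 1: $x_i=0$.* By (1), $w_{i,k}\ge\ell_k+\mu$, so (5) gives $\delta+2r>\mu+x_k$. The triangle inequality along $p_i,q_i,q_k,p_k$ gives $\delta+2r>\Delta-x_k$. Averaging the two yields $\delta+2r>(\Delta+\mu)/2\ge\sigma$.

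*Case 2: $y_k=0$.* If $i$ is unassigned, (5) gives $\delta+2r>w_{i,k}-\ell_i\ge\sigma$. If $i$ is assigned, then $w_{i,k}\ge\ell_i+\mu$ by (1), so (5) gives $\delta+2r>\mu+y_i$. The triangle inequality along $g_i,q_i,q_k,g_k$ gives $\delta+2r>\Delta-y_i$. We average as before.

*Case 3: $x_i>0$ and $y_k>0$.* Here $x_i\le\theta_i$ and $x_k\ge\theta_k$. By (5) and (3),
$$\delta+2r>w_{i,k}-\ell_k+\theta_k-\theta_i\ge\sigma.\qquad\blacksquare$$

**Remark 1.** Theorem 1 contains [1, Theorem 1]. Suppose that $s<\mu$, and let $a(t)$ be the shared timing parameter of [1]. Choose $r=(\mu-s)/2$, so that $\sigma=\mu$. Take $\ell_k=W_k-\mu$ for assigned agents, $\ell_i=\ell_n$ for unassigned agents, and $\theta_i=a(t)-r$ for all agents. These choices are admissible by (1) and $\mu\le\Delta$. The sets (4) are then exactly those of [1], with saturation values $A_k=\ell_k+r$. Even in this regime the shared clock is unnecessary, because any clocks with $\theta_k\ge\theta_i$ for $k\prec i$ satisfy (3).

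**Corollary 1.** *Let the metric be geodesic and let Assumptions 1–3 hold. Then there are non-empty safe sets of the form (4) that solve Problem 1 with*
$$T\le B+(n-1)(s+2r-\mu)_+.\tag{6}$$

*Proof.* Take $\ell_k=w_k$ for assigned agents and $\theta_i(t)=t-\tau_i$. Define the delays recursively along $\prec$ by
$$\tau_i:=\max\big(\{0\}\cup\{\tau_k+\sigma-w_{i,k}+w_k\mid k\prec i,\ k\le n\}\big).$$
Then (3) holds. Since $w_{i,k}-w_k\ge\mu$, the $j$-th assigned agent in the order has a delay of at most $(j-1)(\sigma-\mu)_+$. Each assigned agent waits for its delay and then follows a shortest path at unit speed, while unassigned agents stay where they are. This motion satisfies (4). ∎

Given the assignment and its margins, the order and the delays are computed in $\mathcal O(mn)$ operations. The separation is only used to check Assumption 3.

### B. Tightness

Both the threshold and the completion time are optimal, even among arbitrary assignments and centrally planned motions.

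**Theorem 2.** *For all $m=n\ge2$ and $0\le\mu<\Delta$, there is an instance with a geodesic metric, margin $\mu$ and separation $\Delta$ that has the following properties.*

1. *If $s\ge(\Delta+\mu)/2$, no continuous collision-free motion ends with all destinations occupied.*
2. *For every $s$, any such motion with speeds at most one takes longer than $B+(n-1)(s-\mu)$.*

*Proof.* Let $\alpha:=(\Delta-\mu)/2$, and consider a star with $2n$ legs and its path metric. Place $p_i$ at the end of a leg of length $\alpha+(i-1)\mu$, and $g_j$ at the end of a leg of length $\alpha+(n-j)\mu$. The separation is $2\alpha+\mu=\Delta$, and
$$w_{i,j}=B+(i-j)\mu,\qquad B=2\alpha+(n-1)\mu.$$
Every assignment has total weight $nB$, so the identity solves the LexBAP. For $k<n$, giving task $k$ to an agent $i>k$ costs at least $B+\mu$, and exchanging tasks $k$ and $k+1$ attains this value. The margin is therefore $\mu$.

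Every agent must visit the centre. When the first agent arrives there, all others are still on their own legs. One of the agents 1 and 2 is among those others, and it is within $\alpha+\mu=(\Delta+\mu)/2$ of the centre. This proves the first claim.

The first arrival at the centre occurs at time $\alpha$ or later. The first arrivals of different agents are more than $s$ apart in time. The last agent to arrive needs at least a further $\alpha$ to reach a destination. Hence $T>2\alpha+(n-1)s=B+(n-1)(s-\mu)$. ∎

**Remark 2.** The star embeds isometrically along the coordinate axes of $\mathbb R^n$ with the 1-norm. Consider non-empty sets bounded by two balls as in (4), with any continuous radii, that contain the initial position at time $0$ and the destination at time $T$. Each meets the corresponding path of the star in a non-empty, relatively open interval whose end points vary continuously. The sets thus contain a continuous motion on the star. The threshold is therefore also optimal for constraints of this form in normed spaces.

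## V. Euclidean Distances

In this section the positions lie in $\mathbb R^N$, $N\ge2$, with the Euclidean norm. Both results rest on the following quantitative form of the convexity argument in [5].

**Lemma 1.** *Let $q(\lambda)=p+\lambda v$ and $q'(\lambda)=p'+\lambda v'$, with $\|v\|,\|v'\|\le L$. For $\lambda\in[0,1]$ and $\delta=\|q(\lambda)-q'(\lambda)\|$,*
$$\max\{\|q'(1)-p\|,\|q(1)-p'\|\}\le\delta+\sqrt{L^2-\lambda(1-\lambda)\|v-v'\|^2}.\tag{7}$$

*Proof.* We have $q'(1)-p=(q'(\lambda)-q(\lambda))+\lambda v+(1-\lambda)v'$, and
$$\|\lambda v+(1-\lambda)v'\|^2=\lambda\|v\|^2+(1-\lambda)\|v'\|^2-\lambda(1-\lambda)\|v-v'\|^2.$$
This bounds the first term of the maximum. The second is symmetric. ∎

### A. Completion without Delay

We define
$$\phi(L):=\begin{cases}\mu+\dfrac{\Delta^2-\mu^2}{2(L+\mu)}&\text{if }L^2+(L+\mu)^2\ge\Delta^2,\\[2mm]\sqrt{\Delta^2-L^2}&\text{otherwise.}\end{cases}\tag{8}$$
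This function is continuous and non-increasing, with $\phi(0)=\Delta$. It exceeds $\mu$ whenever $\mu<\Delta$.

**Theorem 3.** *Let Assumption 2 hold, and let $B>0$, $r>0$ and $s+2r\le\phi(B)$. If $m>n$, let Assumption 3 hold as well. Then the open balls of radius $r$ centred at $p_k+(t/B)(g_k-p_k)$ for assigned agents, and at $p_i$ for unassigned agents, are safe for $t\in[0,B]$.*

*Conversely, for all $B>0$ and $0<\mu<\Delta$, there is a planar instance with two agents, bottleneck $B$, separation $\Delta$ and margin at least $\mu$, in which no motion of duration $B$ with speeds at most one keeps the agents more than $\phi(B)$ apart.*

*Proof.* Consider assigned agents $i\neq k$, with displacement vectors $v,v'$ and $L=\max\{w_i,w_k\}$. Let $\delta$ be the smallest distance between their centres, attained at $\lambda=t/B$. If $\lambda\in\{0,1\}$, then $\delta\ge\Delta\geq\phi(B)$.

Otherwise the relative position at $\lambda$ is orthogonal to $v-v'$. The separation at both ends then gives
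$$\Delta^2-\delta^2\le\min\{\lambda,1-\lambda\}^2\|v-v'\|^2\le\lambda(1-\lambda)\|v-v'\|^2.$$
By (1) and (7),
$$L+\mu\le\delta+\sqrt{L^2-\Delta^2+\delta^2},$$
and the radicand is non-negative. In the second case of (8), this non-negativity is $\delta\ge\phi(L)$. In the first case, $\phi(L)\le L+\mu$, so we may assume $\delta\le L+\mu$. Then $(L+\mu-\delta)^2\le L^2-\Delta^2+\delta^2$, which rearranges to $\delta\ge\phi(L)$. In both cases $\delta\ge\phi(B)\ge s+2r$.

Next, let $i$ be unassigned. The point at distance $x$ from $p_k$ on the segment of agent $k$ has distance at least $\max\{\Delta-x,\mu+x\}\ge(\Delta+\mu)/2\geq s+2r$ from $p_i$. This proves safety.

For the converse, let $\delta=\phi(B)$, $c=(B+\mu-\delta)_+$ and $h=\sqrt{\Delta^2-\delta^2}$. By (8), $c^2+h^2=B^2$. Take
$$p_1=(\delta-\tfrac c2,-\tfrac h2),\quad g_1=(\delta+\tfrac c2,\tfrac h2),\quad p_2=(-\tfrac c2,\tfrac h2),\quad g_2=(\tfrac c2,-\tfrac h2).\tag{9}$$
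The separation is $\Delta$, and $w_1=w_2=B$, while $w_{2,1}=\delta+c\ge B+\mu$. In time $B$, each agent must therefore follow its own segment at unit speed. At time $B/2$ their distance is $\delta$. ∎

For comparison, [6, Theorem 1] gives the clearance $\Delta\sqrt{1-L^2/(L+\mu)^2}$ for such a pair, which vanishes at $\mu=0$. Theorem 3 then still gives $\Delta^2/(2B)$ for $B\ge\Delta/\sqrt2$.

### B. Completion Time Independent of the Team Size

Theorem 2 shows that the delay must grow with $n$ for general metrics. In Euclidean space this can be avoided, for every $s<\Delta$, if agents may leave their segments and exchange tasks.

**Theorem 4.** *For every $N\ge2$ and $\varepsilon\in(0,1)$, there is a constant $C=C(N,\varepsilon)$ with the following property. Let $m=n$, and let $\Delta>0$ be any lower bound on the separation. Then there is a motion with speeds at most one that keeps all agents at least $(1-\varepsilon)\Delta$ apart and ends with all destinations occupied at a time*
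$$T\le B+C\sqrt{B\Delta}.$$
*For $s<(1-\varepsilon)\Delta$, the open balls of radius $((1-\varepsilon)\Delta-s)/2$ around this motion are safe.*

The proof transports a smoothed version of the team, rounds the transport with an integral flow in a time-expanded network as in [11], and repairs the rounding errors locally. We first state the two tools.

A *coupling* of two densities is a measure on pairs $(x,y)$ with these densities as marginals. Its *interpolant* at $\lambda$ is its image under $(x,y)\mapsto(1-\lambda)x+\lambda y$. We identify each pair with its segment.

**Proposition 2** (Proof in Appendix B)**.** *Let two compactly supported densities be bounded by $\Lambda$ and have a coupling whose segments have length at most $B$. Then they have such a coupling $\gamma$ whose interpolants all have densities bounded by $\Lambda$, and for which any two segments $q(\lambda)=p+\lambda v$, $q'(\lambda)=p'+\lambda v'$ in the support satisfy*
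$$\lambda(1-\lambda)\|v-v'\|^2\le2B\,\|q(\lambda)-q'(\lambda)\|\qquad\text{for all }\lambda\in[0,1].\tag{10}$$

A family of points is *$\eta$-separated* if its mutual distances are at least $\eta$.

**Proposition 3** (Proof in Appendix C)**.** *Let $\kappa\in(0,1)$ and $\eta,b>0$. Let $(x_i)$ and $(y_i)$ be finite $\eta$-separated families in $\mathbb R^N$, $N\ge2$, with $\|x_i-y_i\|\le b$. Then the agents can move from $x_i$ to $y_i$, with speeds at most one and remaining $\kappa^2\eta$-separated, in a time bounded in terms of $N,\kappa,\eta,b$ only.*

*Proof of Theorem 4.* Scale such that $\Delta=1$. If $B\le\varepsilon/2$, straight-line motion suffices, so assume $B>\varepsilon/2$. Set
$$\kappa=(1-\varepsilon)^{1/4},\qquad R=\frac1{1-\kappa},\qquad Q=[-R/2,R/2)^N,\qquad h=\sqrt N R.$$

*Cells and slots.* Tile $\mathbb R^N$ by translates of $Q$, called cells. Their diameter is $h$. Let $M$ be the largest size of a 1-separated subset of $Q$. In every cell, place a copy of such a subset, contracted by the factor $\kappa$ towards the centre, and call its $M$ points slots. Slots in different cells are at least $(1-\kappa)R=1$ apart, so all slots are $\kappa$-separated.

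*Transport.* The densities $R^{-N}\sum_i\mathbf 1_{p_i+Q}$ and $R^{-N}\sum_j\mathbf 1_{g_j+Q}$ have mass $n$. They are bounded by $M/R^N$, since any reflected translate of $Q$ contains at most $M$ initial positions and at most $M$ destinations. Translating the cubes along a bottleneck assignment couples them by segments of length at most $B$. Let $\gamma$ be given by Proposition 2. Each of its interpolants puts mass at most $M$ in every cell.

*Time steps.* Let
$$C_0=\frac{2\pi\sqrt{2(\kappa+2h)}}{\kappa(1-\kappa)},\qquad K=\lceil C_0\sqrt B\rceil+1,\qquad\lambda_j=\sin^2\frac{j\pi}{2K}\quad(0\le j\le K).$$
Then $\lambda_1B\le\pi^2/(4C_0^2)\le1$. For $1\le j<K$ we have $\sin(j\pi/K)\ge2/K$, and hence
$$\lambda_{j+1}-\lambda_j=\sin\frac{\pi}{2K}\,\sin\Big(\frac{j\pi}K+\frac\pi{2K}\Big)\le\frac\pi K\sin\frac{j\pi}K=\frac{2\pi}K\sqrt{\lambda_j(1-\lambda_j)}.\tag{11}$$

*Rounding.* Form a layered network consisting of the initial positions, one copy of the cells for each $\lambda_j$, and the destinations. Cells have capacity $M$, and initial positions and destinations have capacity one. Define a flow as follows.

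- From $p_i$ to a cell $U$ of layer $0$, send $R^{-N}\operatorname{vol}((p_i+Q)\cap U)$. Treat the destinations and layer $K$ in the same way.
- From $U$ in layer $j$ to $V$ in layer $j+1$, send the $\gamma$-mass of the segments that are in $U$ at $\lambda_j$ and in $V$ at $\lambda_{j+1}$.

This flow is feasible and has value $n$. Keep only the finitely many arcs with positive flow. By integrality of maximum flows, there are $n$ paths on these arcs that join distinct initial positions to distinct destinations, with at most $M$ paths through any cell of any layer.

Give the paths distinct slots in the cells they visit, and let $z_i^j$ be the slot of agent $i$ in layer $j$. For its arc from layer $j$ to layer $j+1$, choose a segment in the support of $\gamma$ that realises the arc. Let $v_i^j$ be the displacement vector of this segment.

*Motion.* We apply Proposition 3 with $\eta=\kappa^2$ and $b=2h+1$. Each application keeps the agents $\kappa^4=1-\varepsilon$ apart and takes time at most $C_1=C_1(N,\varepsilon)$. Two applications take the agents from $p_i$ to $z_i^0$ and then to $z_i^1$.

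For $j=1,\dots,K-1$, all agents translate simultaneously and at constant velocity from $z_i^j$ by $(\lambda_{j+1}-\lambda_j)v_i^j$. This takes time $(\lambda_{j+1}-\lambda_j)B$ at speeds at most one. Suppose two agents begin this step at distance $u\ge\kappa$. Their chosen segments are within $u+2h$ of each other at $\lambda_j$. By (10) and (11), their relative displacement is at most
$$\frac{2\pi}K\sqrt{2B(u+2h)}\le\frac{2\pi}{K}\sqrt{2B(\kappa+2h)}\;\frac u\kappa\le(1-\kappa)u.$$
They therefore remain at least $\kappa^2$ apart. After the translation, agent $i$ is within $2h$ of $z_i^{j+1}$, and Proposition 3 takes it there.

A final application takes the agents from $z_i^K$ to the destinations. The total time is at most $B+(K+2)C_1$. Since $B>\varepsilon/2$, this is at most $B+C\sqrt B$. ∎

Because $T\ge B$ for every motion, the completion time in Theorem 4 is optimal up to the factor $1+C\sqrt{\Delta/B}$, uniformly in $n$. The resulting assignment need not solve the BAP exactly, but its largest distance is at most $T$.

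**Remark 3.** If $m>n$ and all initial positions are $\Delta$-separated, we add the initial positions of the unassigned agents as destinations. By (2), Theorem 4 then applies with separation $(\Delta+\mu)/2$.

## VI. Case Study

Consider the crossing manoeuvre (9) with $B=100$ m, $\Delta=10$ m and $\mu=0.5$ m, at a maximum speed of 1 m/s. The theorem of [1] requires $s<0.5$ m. Theorem 3 permits $s<\phi(B)\approx0.996$ m with the same completion time of 100 s, and no planner can do better in that time.

For $s=3$ m, every motion of duration 100 s leads to a collision. Theorem 1 applies for all $s<5.25$ m. Since $w_{1,2}\approx98.5$ m and $w_{2,1}=100.5$ m, the order is $1\prec2$. With tolerance $r=0.5$ m, Corollary 1 delays agent 2 by 3.5 s. Both agents obtain convex safe sets and arrive within 103.5 s.

## VII. Conclusions

We showed that local collision avoidance constraints do not require a robust assignment. For general metrics they exist whenever $s<(\Delta+\mu)/2$, and any shortfall of the margin is paid for by starting delays. The threshold and the delays are both optimal in the worst case. For the Euclidean distance we found the exact threshold for completion in the bottleneck time. We also showed that, with task exchanges, any safety distance below the separation allows asymptotically optimal completion for teams of any size.

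The constructions in Theorems 1 and 3 are explicit. Theorem 4 is an existence result with a large constant, and we make no claim on the complexity of computing its motion. We do not know whether its overhead $\sqrt{B\Delta}$ has the optimal order, or whether it can be achieved while keeping an exact bottleneck assignment.

## Appendix A: Proof of Proposition 1

Among the assigned agents, draw an arc $i\to k$, $i\ne k$, if $w_{i,k}<\max\{W_i,W_k\}$. Suppose that there is a directed cycle, and let $a$ be its smallest index. The values $W_k$ are non-increasing, so every arc of the cycle satisfies
$$w_{i,k}<W_a\le w_a+\mu_a.$$
Give task $k$ to agent $i$ for every arc $i\to k$ of the cycle, and leave all other pairs unchanged.

- If $\mu_a>0$, the tasks $a,\dots,n$ are now assigned to agents among $a,\dots,m$, without the pair $(a,a)$ and with all weights below $w_a+\mu_a$. This contradicts Definition 3.
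- If $\mu_a=0$, all new weights are below $w_a$. The assigned weights above $w_a$ are unchanged, and the number equal to $w_a$ has decreased. This contradicts Assumption 2.

The graph is thus acyclic. Choose a total order in which $i\to k$ implies $i\prec k$. If $k\prec i$, there is no arc $i\to k$, which is (1).

Finally, suppose that an unassigned agent $i$ has $w_{i,k}<W_k\le w_k+\mu_k$. Giving task $k$ to agent $i$ leads to the same two contradictions with $a=k$. The unassigned agents can therefore be appended in any order. ∎

## Appendix B: Proof of Proposition 2

We use three known facts about compactly supported bounded densities of equal mass and an exponent $1<\nu<\infty$.

1. A coupling $\gamma_\nu$ that minimises $\int\|x-y\|^\nu$ exists [14, Ch. 1].
2. Any two points $(x,y),(x',y')$ of its support satisfy [14, Ch. 1]
$$\|x-y\|^\nu+\|x'-y'\|^\nu\le\|x-y'\|^\nu+\|x'-y\|^\nu.$$
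3. Its interpolants have densities whose $L^\infty$ norms do not exceed the larger of the norms of the two marginals. This follows from McCann's displacement convexity [13]. For general $\nu$, see [14, Sec. 7.3], or apply [15, Prop. 9.3.9] to the integrals of powers of the density and let the power tend to infinity.

Following [16], let $\gamma$ be a weak limit of $\gamma_\nu$ along a sequence $\nu\to\infty$. It has the same marginals, and the density bound passes to the limit. By optimality, the $\gamma_\nu$-mass of $\{\|x-y\|>B'\}$ is at most $(B/B')^\nu$ times the total mass, for every $B'>B$. Hence all segments in the support of $\gamma$ have length at most $B$.

Every point in the support of $\gamma$ is a limit of points in the supports of $\gamma_\nu$. Taking $\nu$-th roots in the second fact and passing to the limit gives
$$L:=\max\{\|x-y\|,\|x'-y'\|\}\le\max\{\|x-y'\|,\|x'-y\|\}$$
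for any two points in the support of $\gamma$. Write $A=\lambda(1-\lambda)\|v-v'\|^2$ and $\delta=\|q(\lambda)-q'(\lambda)\|$. If $L=0$, then $A=0$. Otherwise Lemma 1 gives
$$\delta\ge L-\sqrt{L^2-A}\ge\frac{A}{2L}.$$
Thus $A\le2B\delta$, which is (10). ∎

## Appendix C: Proof of Proposition 3

Scale such that $\eta=1$. Below, "bounded" means bounded in terms of $N$, $\kappa$ and $b$.

*Step 1: Relocating one agent.* Let $Z\cup\{z\}$ and $Z\cup\{z'\}$ be $\kappa$-separated configurations, with $\|z-z'\|$ bounded. We move one agent from $z$ to $z'$ while the others, located at $Z$, step aside and return. A related radial clearing motion is used in [10].

The balls of radius $\kappa/3$ around the points of $Z$ are disjoint and contain neither $z$ nor $z'$. Follow the segment from $z$ to $z'$, replacing every chord of such a ball by a shortest arc on its boundary. This is possible because $N\ge2$, and the resulting path has length at most $\frac\pi2\|z-z'\|$.

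When the moving agent is at $q$, place the agent belonging to the point $q+ue\in Z$, with $\|e\|=1$, at $q+f(u)e$, where
$$f(u)=u+\beta\,\big(1-(1-\kappa)u\big)_+.$$
The parameter $\beta$ rises from $0$ to $1$ before the transit and returns to $0$ after it. The function $f$ has slope at least $\kappa$ and satisfies $f(u)\ge u$. Hence
$$\|f(u)e-f(u')e'\|^2=(f(u)-f(u'))^2+f(u)f(u')\|e-e'\|^2\ge\kappa^2\|ue-u'e'\|^2,$$
and the other agents remain $\kappa^2$-separated. Their distance from $q$ is at least $1$ during the transit, and at least $\kappa$ before and after it.

Since $u\ge\kappa/3$, all speeds are bounded, and we slow the motion until they are at most one. Displaced agents stay within $1/(1-\kappa)$ of $q$. A relocation thus takes bounded time and acts in a bounded region.

*Step 2: Opening corridors.* Tile $\mathbb R^N$ by half-open cubes of side $H$, called blocks, where $H$ is chosen in Step 3. Let $c(x)$ be the centre of the block containing $x$, and let
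$$F(x)=\kappa x+(1-\kappa)c(x).$$
Each coordinate of $c(x)-c(x')$ is zero or has the sign of the corresponding coordinate of $x-x'$. Moving all agents linearly from $x_i$ to $F(x_i)$ therefore keeps them $\kappa$-separated, and takes time at most $\sqrt NH$. The same holds for the motion from $F(y_i)$ to $y_i$. It remains to move from $F(x_i)$ to $F(y_i)$. These points lie in the *cores* of the blocks, which are the concentric cubes of side $\kappa H$.

*Step 3: Parking.* Call the points of $\mathbb Z^N$ at distance at least one from all cores *parking points*. For large $H$, the cores are at least one apart, and every block contains at least $c_1H^N$ parking points, with $c_1=c_1(N,\kappa)>0$.

Call agent $i$ *crossing* if $x_i$ and $y_i$ lie in different blocks. By comparing volumes, at most $c_2H^N$ agents start in any block. At most $c_3H^{N-1}$ of them are crossing, since these start within $b$ of its boundary. The constants $c_2,c_3$ are bounded and do not depend on $H\geq 1$.

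Fix a bounded $H$ such that the crossing agents of a block need at most half of its parking points. Group the blocks into cubes of $J^N$ blocks, called districts, where $J$ is bounded and $J^Nc_1/2\ge c_2$. Then carry out three stages.

1. Relocate every crossing agent to a parking point of its own block.
2. In every district, process the blocks one at a time. Relocate the agents remaining in the core of the block to free parking points of the district, and then relocate them to their points $F(y_i)$.
3. Relocate every crossing agent to $F(y_i)$.

Between relocations, the occupied points of any core are either all of the form $F(x_i)$ or all of the form $F(y_i)$. The configuration is therefore $\kappa$-separated, and Step 1 applies to every relocation.

*Step 4: Parallel execution.* Attribute each relocation of agent $i$ to the district containing $x_i$. Every district has a bounded number of relocations, and they act within a bounded neighbourhood of it. Colour the districts periodically, with a bounded number of colours, such that neighbourhoods of the same colour are at least one apart. In each stage, treat the colours in turn and the districts of one colour simultaneously. Simultaneous relocations do not interact, so the agents remain $\kappa^2$-separated and the total time is bounded. ∎
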